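# Fixed and Random Degrees in Polynomial Kernel Support Vector Machines: Learning Exponents for the p-Norm Loss, 1 < p < 2

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the misclassification error of $p$-norm support vector machines, $1<p<2$, with the polynomial kernel of a Jacobi marginal. The risk minimizer is assumed to be uniformly approximable to order $\beta$, and the minimax learning exponent is then $\beta/(2\beta+1)$. We show that the best exponent for a degree fixed in advance is only $p\beta/(2p\beta+2)$. A degree drawn at random, or chosen by hold-out, gives the strictly larger exponent $\min\{\beta/(2\beta+1),(p\beta+1)/(2p\beta+4)\}$, and no data-driven choice of the parameters does better. The lower bounds concern degrees at most $m^\zeta$, where $m$ is the sample size and $\zeta<1$ is arbitrary, and regularization parameters at most one. They require a large enough class radius, and that $\beta$ exceed an explicit threshold, which is zero for the Chebyshev weight.**

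***Index Terms*—Support vector machine classification; Learning rate; Lower bound; Christoffel–Darboux kernel; Model selection.**

## I. INTRODUCTION AND RESULTS

Learning rates for support vector machines are usually found in two steps. One bounds the excess convex risk, and then applies a comparison inequality, which costs a square root when the loss is strictly convex [2], [6], [7]. We ask whether this square root is an artifact of the analysis or is really paid by the algorithm. For the scheme of Sheng and Ye [1], the answer depends on how the degree of the kernel is chosen.

Let $X=[-1,1]$ and $Y=\{-1,1\}$. Let $\rho$ be a distribution on $X\times Y$ whose marginal $\mu$ has density proportional to $(1-x)^{\alpha_1}(1+x)^{\alpha_2}$, with $\alpha_i>-1$. Put
$$\delta=\max\{\alpha_1+\tfrac12,\ \alpha_2+\tfrac12,\ 0\}.$$
Thus $\delta=0$ for the Chebyshev weight and $\delta=1/2$ for the uniform distribution. With $f_\rho(x)=E(y|x)$, the excess misclassification error of $\operatorname{sgn}f$ is
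$$\mathcal L(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}}|f_\rho|\,d\mu .$$

Fix $1<p<2$. Let $V(t)=(1-t)_+^p$ and $\mathcal E(f)=EV(yf(x))$, and let $f^*:X\to[-1,1]$ minimize $\mathcal E$. We write $\pi f$ for the truncation of $f$ to $[-1,1]$, and $\|\cdot\|_r$ for the norm of $L_r(\mu)$.

Let $p_j$ be the orthonormal polynomials of $\mu$, and let $K_N(x,x')=\sum_{j\le N}p_j(x)p_j(x')$. With $N+1$ distinct centers, for instance Gauss nodes, this kernel generates the space $\mathcal P_N$ of polynomials of degree at most $N$, with norm $\|\cdot\|_2$. Write $E_z$ for the mean over an independent sample $z=\{(x_i,y_i)\}_{i=1}^m$. The scheme is
$$f_{N,\lambda}=\arg\min_{f\in\mathcal P_N}\big\{E_zV(yf(x))+\lambda\|f\|_2^2\big\}.\tag{1}$$

For $\beta,M>0$, let $\mathcal A_r$ be the class of distributions with marginal $\mu$ such that
$$\inf_{h\in\mathcal P_k}\|f^*-h\|_r\le Mk^{-\beta}\qquad(k\ge1).$$
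Let $\mathcal W$ be the Sobolev class used in [1], defined by $\|\sum_kk^\beta\langle f^*,p_k\rangle p_k\|_p\le M$. Clearly $\mathcal A_\infty\subset\mathcal A_p$. By the Jackson inequality [1, Lemma 2.3], $\mathcal W\subset\mathcal A_p$ after a change of $M$.

Upper bounds for polynomial kernels were obtained by Zhou and Jetter [3], by Tong, Chen and Peng [4], and more recently by Zeng, Wu, Lin and Zhou [5]. For (1), with $N\sim m^\zeta$, $\zeta<1/2$, and exponentially small $\lambda$, the paper [1] gives the misclassification exponent $p\beta/(4+p\beta(4-p))$. The benchmark is $\theta(\beta)$, where
$$\theta(s)=\frac{s}{2s+1}.$$
This is the minimax exponent on $\mathcal A_\infty$ (see [8], [9] and Remark 4.1). We know of no earlier lower bound for (1) beyond the minimax one. Our results involve the two smoothness indices
$$s_1=\frac{p\beta}2,\qquad s_2=\min\Big\{\beta,\frac{p\beta+1}2\Big\},\qquad s_1<s_2\le\beta .$$
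Below, $M_0$ depends only on $p,\beta,\mu$.

**Theorem 1.1.**

(i) *If $N=\lceil m^{1/(2s_1+1)}\rceil$ and $0<\lambda\le m^{-2\delta-2}$, then*
$$\sup_{\rho\in\mathcal A_p}E\,\mathcal L(f_{N,\lambda})\le Cm^{-\theta(s_1)}\sqrt{\log m}.$$

(ii) *Let $p\beta>2\delta$, $M\ge M_0$, $0<\zeta<1$ and $\nu>0$. For all large $m$, and every $N\le m^\zeta$ and $0<\lambda\le1$, there is $\rho\in\mathcal A_\infty\cap\mathcal W$ such that, with confidence $1-1/m$,*
$$\mathcal L(f_{N,\lambda})\ge m^{-\theta(s_1)-\nu}.$$

**Theorem 1.2.**

(i) *Let $0<\lambda\le m^{-2\delta-2}$ and $n=\lceil m^{1/(2s_2+1)}\rceil$. Draw $N$ uniformly from $\{n,\dots,2n-1\}$, independently of the sample. Then*
$$\sup_{\rho\in\mathcal A_\infty}E\,\mathcal L(f_{N,\lambda})\le Cm^{-\theta(s_2)}\sqrt{\log m}.$$
*The same bound holds if $N\le m$ is chosen by hold-out, without knowledge of $\beta$. Both statements extend to $\mathcal A_p$ when $\beta\ge\frac1{2-p}+\frac{2\delta+1}p$.*

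(ii) *Let $(2-p)\beta>1$, $(p-1)\beta>\delta$, $M\ge M_0$, $0<\zeta<1$ and $\nu>0$. For all large $m$ there is one $\rho\in\mathcal A_\infty\cap\mathcal W$ such that, with confidence $1-1/m$,*
$$\inf_{N\le m^\zeta,\ 0<\lambda\le1}\mathcal L(f_{N,\lambda})\ge m^{-\theta(s_2)-\nu}.$$

Under these hypotheses, a random degree is polynomially better in the worst case than every fixed degree, even when $\beta$ is known. On $\mathcal A_\infty$, the scheme can be tuned to the minimax exponent exactly when $(2-p)\beta\le1$. Beyond that point it fails even if an oracle chooses the parameters after seeing both $\rho$ and the sample.

The proof of Theorem 1.1(i) also bounds the expected excess $V$-risk of $\pi f_{N,\lambda}$ by $Cm^{-p\beta/(p\beta+1)}\log m$. By part (ii), this exponent is exact too, and the square root in the comparison inequality is attained by the output of the algorithm.

For example, for the uniform marginal with $p=3/2$ and $\beta=4$, the exponents are as follows.

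| Bound of [1] | Best fixed degree | Best tuning of any kind | Minimax on $\mathcal A_\infty$ |
|---|---|---|---|
| $6/19$ | $3/7$ | $7/16$ | $4/9$ |

The mechanism is the unbounded curvature of $V$ at $1$. Where $1-f^*\approx u$ is small, the risk behaves like least squares with the large weight $u^{p-2}$. An unresolved ripple of height $u=N^{-\beta}$ in such a region is harmless there. However, the Christoffel–Darboux kernel carries it to the decision boundary, where it arrives with height $u^{p/2}\gg u$. Only frequencies close to $N$ travel in this way, so a random degree gains a factor $N^{-1/2}$.

Theorem 1.1(i) uses standard methods, including the truncation of [2]; the contribution lies in the other three statements. Several ideas have precedents. The spreading of local errors is known in numerical analysis as pollution [11], and its study by cut-off functions goes back to [12]. Our comparison of two weights is in the spirit of Korous's theorem [14, §7.1]. Averaging over the degree underlies the de la Vallée Poussin means. Maran and Szepesvári [10] use such averaging to control the amplification of uniform error in least squares, and [13] gives a sup-norm lower bound for least squares that is uniform in the sieve dimension and the penalty. Those two results concern regression in the uniform norm.

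We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if this holds in both directions. We write $A\prec B$ if $A\le C_am^aB$ for every $a>0$. A quantity is *negligible* if it is $O(m^{-K})$ for every $K$. An event has *high probability* if its failure probability can be made $O(m^{-K})$ for any prescribed $K$. All estimates are uniform in $N$, $\lambda$ and the perturbation $\xi$ introduced below.

## II. THE APPROXIMATION ERROR

For $\omega,\lambda\in[0,1]$ put
$$Q_\omega(t)=(1-\omega)V(t)+\omega V(-t)+\lambda t^2 .$$
Its minimizer $t^*$ lies in $[-1,1]$, and $Q_\omega'(t^*)=0$. Since $p<2$, we have $Q_\omega''\ge c$ on $(-1,1)$. Hence
$$Q_\omega(t)-Q_\omega(t^*)\ge c(t-t^*)^2\qquad(|t|\le1).\tag{2}$$

In Sections II and III, $s$ is either $p\beta/2$ or $(p\beta+1)/2$, and $s>\delta$. The number $\varepsilon>0$ is fixed and small in terms of $p,\beta,\delta,\zeta$, and $m$ is large. Put
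$$\sigma_N=\sqrt{N/m},\quad n=\lfloor m^{(1-8\varepsilon)/(2s+1)}\rfloor,\quad u=n^{-\beta},\quad\gamma=u^{p-1},\quad\tau=m^{-\varepsilon}\sigma_n .$$
Then
$$n^{-s}\asymp m^{4\varepsilon}\sigma_n,\qquad\tau=m^{-\theta(s)-O(\varepsilon)}.\tag{3}$$

Let $H=[-0.6,-0.4]$, $J=[0,0.4]$, $J_0=[0.1,0.3]$ and $J'=[0.6,0.7]$. Choose three smooth functions.

- The function $b:X\to[0,1]$ vanishes on $H$, equals $1$ outside $(-0.7,-0.3)$, and satisfies $|b^{(j)}|\le C_{j,a}b^{1-a}$ for all $j\ge1$ and $0<a<1$. The usual step built from $e^{-1/x}$ has this property.
- The function $\chi:X\to[0,1]$ is supported in $H$ and equals $1$ on a subinterval.
- The function $\varphi:X\to[-1,1]$ is supported in $(-0.2,0.8)$, equals $1$ on $J$ and $\cos(m^\varepsilon x)$ on $J'$, and satisfies $|\varphi^{(j)}|\lesssim m^{\varepsilon j}$.

Fix an integer $j_0>\beta+2/\varepsilon$. A smooth $\xi$ supported in $H$ is *admissible* if $\|\xi^{(j)}\|_\infty\le m^{-\varepsilon/2}n^j$ for $0\le j\le j_0$. For such $\xi$, define $\rho_\xi$ by
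$$\operatorname{Prob}(y=-1|x)=\omega_0+\gamma\xi-\tfrac12\tau\varphi,\qquad\omega_0=\gamma+(\tfrac12-\gamma)b .$$
The labels are almost deterministic on $H$, while $f_\rho=\tau$ on $J$.

Let $\Lambda=\{1/m,2/m,\dots,1\}$. For $\lambda\in\Lambda$, let $1-v(x)$ minimize $Q_{\omega_0(x)}$, and put
$$W=Q_{\omega_0}''(1-v),\qquad D=\sqrt W .$$
These functions are constant on $H$, with values $v_H$, $W_H$ and $D_H$. Put
$$A=p\gamma\,\frac{v_H^{p-1}+(2-v_H)^{p-1}}{D_H},\qquad r_0=\min\{v_H^{p/2},N^{-\delta}\}.$$
An admissible $\xi$ is *small* for $(N,\lambda)$ if $A\|\xi\|_\infty\le m^{-\varepsilon/3}r_0$. Let $g_\xi$ minimize $\int Q_{\omega_0+\gamma\xi}(f)\,d\mu$ over $f\in\mathcal P_N$.

**Proposition 2.1.** *Let $m^{\varepsilon/2}\le N\le m^\varepsilon n$ and $\lambda\in\Lambda$. Then $g_0$ is negligible on $J$, and the following hold.*

(a) *For every fixed $l$ there is an $l$-dimensional space $U\subset\mathcal P_{2N}$ such that $\|(\chi q)^{(j)}\|_\infty\prec N^j\|q\|_2$ for $q\in U$ and $j\le j_0$. If $\xi,\xi'$ are small and $\xi-\xi'=\chi q$ with $q\in U$, then*
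$$\max_{J_0}|g_\xi-g_{\xi'}|\succ A\|q\|_2 .$$

(b) *If $\xi$ is small and $S=\max_{J_0}|g_\xi|\ge1/m$, then*
$$\mu\{x\in J:g_\xi(x)\le-m^{-\varepsilon/2}S\}\ge m^{-\varepsilon}.$$

To prove this we need three lemmas. We repeatedly use Jackson's theorem [16]: a smooth $f$ is within $C_jk^{-j}\|f\|_{C^j}$ of $\mathcal P_k$ in the uniform norm.

**Lemma 2.2.** *If $M\ge M_0$ and $\xi$ is admissible, then $\rho_\xi\in\mathcal A_\infty\cap\mathcal W$.*

*Proof.* We have $f^*=F(\operatorname{Prob}(y=-1|x))$, where
$$F(\omega)=\frac{(1-\omega)^{1/(p-1)}-\omega^{1/(p-1)}}{(1-\omega)^{1/(p-1)}+\omega^{1/(p-1)}} .$$
For $j\ge1$ and $\omega\le3/4$, $|F^{(j)}(\omega)|\lesssim\omega^{1/(p-1)-j}$. By the choice of $b$, each derivative of $F\circ\omega_0$ is therefore bounded independently of $\gamma$.

The difference $f^*-F\circ\omega_0$ consists of two pieces. For $0\le j\le j_0$, their $j$-th derivatives are $O(m^{-\varepsilon/2}n^{j-\beta})$ and $O(\tau m^{\varepsilon j})$. By Jackson's theorem, both contribute $o(1)$ to
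$$\sum_{k=1,2,4,\dots}k^\beta\operatorname{dist}_\infty(f^*,\mathcal P_k).$$
So this sum is bounded independently of $\varepsilon$ for large $m$. It controls the constant in $\mathcal A_\infty$. By Parseval's identity and $p<2$, it also controls the constant in $\mathcal W$. ∎

**Lemma 2.3.** *We have $W\asymp v^{p-2}$, $v\ge v_H\gtrsim u$, and $v=1$ where $b=1$. Moreover,*
$$u^{p/2}\lesssim A\lesssim\min\{\gamma,v_H^{p/2}\}.\tag{4}$$
*For every $j$, $|v^{(j)}|\prec v$ and $|W^{(j)}|\prec W$. If $\omega_0$ is replaced by $\omega_0+\gamma\xi$ with $\xi$ admissible, the corresponding $v$ satisfies $|v^{(j)}|\prec n^j$ for $j\le j_0$.*

*Proof.* For $0<\omega\le1/2$, the equation $Q_\omega'(1-v)=0$ reads
$$\omega=\frac{v^{p-1}-(2\lambda/p)(1-v)}{v^{p-1}+(2-v)^{p-1}},\qquad0<v\le1 .$$
Hence $v$ increases with $\omega$, $v^{p-1}\asymp\omega+\lambda$, and $W\asymp v^{p-2}$. Therefore $A\asymp\gamma v_H^{1-p/2}$, which gives (4).

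As a function of $\log v$, the right side has first derivative $vW/(p(v^{p-1}+(2-v)^{p-1}))\asymp v^{p-1}$. Its higher derivatives are $O(v^{p-1})$. Inverting, we get $|d^j\log v/d\omega^j|\lesssim\omega^{-j}$. The remaining claims follow from the chain rule, since $|\omega_0^{(j)}|\prec\omega_0$ and $|(\gamma\xi)^{(j)}|\le n^j\omega_0$. ∎

We recall some classical estimates. Put
$$\varpi(x)=(\sqrt{1-x}+1/N)^{-\alpha_1-1/2}(\sqrt{1+x}+1/N)^{-\alpha_2-1/2},$$
$$\Gamma(x,x')=\frac{\varpi(x)\varpi(x')}{|\arccos x-\arccos x'|+1/N}.$$
Then $1/N\lesssim\varpi\lesssim N^\delta$, and for $N/2\le j\le2N$,
$$|p_j|\lesssim\varpi,\qquad|K_j|\lesssim\Gamma .\tag{5}$$
The first bound is [14, (7.32.5)]. The second follows near the diagonal from $K_j(x,x)\asymp N\varpi(x)^2$ [15], and elsewhere from the Christoffel–Darboux formula together with [14, (4.5.4)]. On compact subsets of $(-1,1)$ we also have $|p_j^{(i)}|\lesssim(j+1)^i$. Direct integration gives
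$$\int\Gamma(x,x')\varpi(x')\,d\mu(x')\prec\varpi(x).\tag{6}$$

Let $T$ be the orthogonal projection of $L_2(\mu)$ onto $D\mathcal P_N$, and let $T(x,x')$ be its kernel.

**Lemma 2.4.** *For $N,\lambda$ as in Proposition 2.1, $|T(x,x')|\prec\Gamma(x,x')$. For every fixed $l$ there is an $l$-dimensional space $U\subset\mathcal P_{2N}$ on which*
$$\max_{J_0}|T(\chi q)|\succ\|q\|_2,\qquad\|(\chi q)^{(j)}\|_\infty\prec N^j\|q\|_2\quad(j\le j_0).$$

*Proof.* Let $k=\lceil m^a\rceil$, with $a>0$ arbitrarily small. By Lemma 2.3 and Jackson's theorem, $D$ and $1/D$ are within negligible distance of $\mathcal P_k$. Polynomials of degree at most $2N$ and unit $L_2$ norm are bounded by a fixed power of $m$. So, up to negligible errors,
$$\mathcal P_{N-k}\subset D\mathcal P_N\subset\mathcal P_{N+k}.$$
Consequently, up to a uniformly negligible error,
$$T(x,x')=K_{N-k}(x,x')+\sum_{N-k<i,j\le N+k}\langle Tp_i,p_j\rangle\,p_i(x)p_j(x').\tag{7}$$
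The coefficients have modulus at most one. Since $a$ is arbitrary, (5) gives $|T|\prec\Gamma$.

Let $e_i$ be $D$ times the $i$-th orthonormal polynomial of $W\,d\mu$, and put $\Phi=(e_{N+1},e_N)$. By the same inclusions, for $i=N,N+1$ the function $e_i$ is, up to a negligible error, a combination of the $p_j$ with $|j-i|\le k$, with coefficients at most one in modulus. Thus $|\Phi|\prec1$ on compact subsets of $(-1,1)$. On $H$ the error is a polynomial, so Markov's inequality gives $|\Phi^{(j)}|\prec N^j$ there.

The Christoffel–Darboux formula for $W\,d\mu$ is
$$(x-x')T(x,x')=a_N\det(\Phi(x),\Phi(x')),\qquad0<a_N\le1 .$$
Let $x\in H\cup J$ and $x'=x+c/N$, with $c$ small and fixed. Then $K_{N-k}(x,x')\gtrsim N$, so $T(x,x')\gtrsim N$ by (7). Hence $a_N|\det(\Phi(x),\Phi(x'))|\gtrsim1$. It follows that $a_N\succ1$ and $|\Phi(x)|\succ1$. By Cramer's rule,
$$|\det(w,\Phi(x))|+|\det(w,\Phi(x'))|\succ|w|\qquad(w\in\mathbb R^2).\tag{8}$$

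Fix distinct points $t_1,\dots,t_l\in J_0$. For $\kappa\in\mathbb R^l$ put $Y_\kappa=\sum_i\kappa_iT(t_i,\cdot)$. On $H$,
$$Y_\kappa(x)=a_N\det(w(x),\Phi(x)),\qquad w(x)=\sum_i\frac{\kappa_i\Phi(t_i)}{t_i-x}.$$
The functions $1/(t_i-x)$ are linearly independent, so $\int|w|^2dx\succ|\kappa|^2$ over any fixed subinterval of $H$. Also $|w|+|w'|\prec|\kappa|$ on $H$. Applying (8) with $w=w(x)$ and integrating over an interval where $\chi=1$, we obtain
$$|\kappa|\prec\|\chi Y_\kappa\|_2\prec|\kappa|,\qquad\|(\chi Y_\kappa)^{(j)}\|_\infty\prec N^j|\kappa| .$$

On $H$, $Y_\kappa$ agrees with the polynomial $D_HY_\kappa/D\in\mathcal P_N$. Multiply this polynomial by an element of $\mathcal P_N$ that approximates $\chi$ in $C^{j_0}$ with negligible error. We get $q_\kappa\in\mathcal P_{2N}$, linear in $\kappa$, which differs from $\chi Y_\kappa$ in $C^{j_0}$ by a negligible multiple of $|\kappa|$. Then
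$$\sum_i\kappa_iT(\chi q_\kappa)(t_i)=\int Y_\kappa\,\chi q_\kappa\,d\mu\succ|\kappa|^2 .$$
The space $U=\{q_\kappa\}$ has the required properties. ∎

**Proof of Proposition 2.1.** We first linearize the problem. Give $\mathcal P_N$ the norm $\|h\|_*=\sup_XD|h|/\varpi$. By Lemma 2.3 there is $g^\circ\in\mathcal P_N$ within negligible distance of $1-v$. Let
$$\mathcal B=\{f\in\mathcal P_N:\|f-g^\circ\|_*\le m^{-\varepsilon/4}r_0\}.$$
Every $f\in\mathcal B$ satisfies $|f-(1-v)|\lesssim m^{-\varepsilon/4}v$. Indeed, where $b<1$ we have $\varpi\asymp1$ and $r_0\le v^{p/2}\asymp Dv$. Elsewhere $v=1$ and $r_0\varpi\lesssim1$. Hence, for $f\in\mathcal B$,
$$|f|<1,\qquad V''(\pm f)=(1+O(m^{-\varepsilon/4}))\,V''(\pm(1-v))\lesssim W .\tag{9}$$

The minimizer $g_\xi$ is the unique zero of the map $G_\xi:\mathcal P_N\to\mathcal P_N$ given by
$$G_\xi(f)=D^{-1}T\big[Q'_{\omega_0+\gamma\xi}(f)/D\big].$$
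Its derivative is $h\mapsto D^{-1}T[(Q''_{\omega_0+\gamma\xi}(f)/W)Dh]$. By (6), (9) and Lemma 2.4, on $\mathcal B$ this differs from the identity by an operator of norm $\prec m^{-\varepsilon/4}$. Moreover, for $f\in\mathcal B$,
$$G_\xi(f)-G_{\xi'}(f)=A\,D^{-1}T\big[(\xi-\xi')(1+O(m^{-\varepsilon/4}))\big],\tag{10}$$
and $G_0(g^\circ)$ is negligible.

So for small $\xi$, the map $f\mapsto f-G_\xi(f)$ is a contraction of $\mathcal B$, and
$$\|g_\xi-g^\circ\|_*\prec m^{-\varepsilon/3}r_0 .\tag{11}$$
For $\xi=0$ this distance is negligible, and so $g_0$ is negligible on $J$.

(a) We have $G_\xi(g_\xi)-G_\xi(g_{\xi'})=G_{\xi'}(g_{\xi'})-G_\xi(g_{\xi'})$. By (10) and the estimate of the derivative,
$$|D(g_\xi-g_{\xi'})+A\,T(\xi-\xi')|\prec m^{-\varepsilon/4}A\|\xi-\xi'\|_\infty\quad\text{on }J.$$
Since $D\asymp1$ on $J$, the claim follows from Lemma 2.4.

(b) Write $g=g_\xi$. Take fixed intervals $J_0\subset J_1\subset\dots\subset J_L=J$, each in the interior of the next, with $L=\lceil8/\varepsilon\rceil$. Put $S_i=\max_{J_i}|g|$. Since $1/m\le S_0\le S_L\lesssim m^{-\varepsilon/4}$, some $i$ satisfies
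$$S_{i+1}\le m^{\varepsilon/8}S_i,\qquad\text{and hence}\qquad S_{i+1}^2\lesssim m^{-\varepsilon/8}S_i .$$
Let $\chi_i$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on $J_i$ and supported in $J_{i+1}$.

The bounded function $r=Q'_{\omega_0+\gamma\xi}(g)$ is orthogonal to $\mathcal P_N$. On $J$ it equals $Wg+O(g^2)$, with $W\asymp1$ constant. Take $k=\lceil m^a\rceil$ as before. Up to negligible errors, $\chi_ir$ is orthogonal to $\mathcal P_{N-k}$, and $\chi_ig\in\mathcal P_{N+k}$.

Expand $\chi_ig$ in the $p_j$. For $j\le N-k$, its coefficients are those of $\chi_i(g-r/W)=O(S_{i+1}^2)$, up to negligible errors. Each of the other $2k$ coefficients is $O(\|\chi_ig\|_1)$. By (5) and (6),
$$S_i\prec S_{i+1}^2+\|\chi_ig\|_1,\qquad\Big|\int\chi_ig\,d\mu\Big|\lesssim S_{i+1}^2 .$$
Thus $\|\chi_ig\|_1\succ S_i$, and the negative part satisfies $\int\chi_ig_-\,d\mu\succ S_i$. The points where $g_-<m^{-\varepsilon/2}S$ contribute at most $m^{-\varepsilon/2}S_i$ to this integral. The remaining points therefore have measure $\succ S_i/S_{i+1}\ge m^{-\varepsilon/8}$. ∎

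## III. SAMPLE ERROR

**Proposition 3.1.** *Let $\xi$ be admissible, $N\le m^\zeta$ and $\lambda\in\Lambda$, and draw the sample from $\rho_\xi$. Suppose that one of the following holds:*

(a) $N<m^{\varepsilon/2}$;

(b) $m^{\varepsilon/2}\le N\le n$, *$\xi$ is small, and* $\max_{J_0}|g_\xi|\ge m^\varepsilon\sigma_n$;

(c) $n<N\le m^\varepsilon n$ *and $\xi$ is small*;

(d) $N>m^\varepsilon n$.

*Then with high probability, $\mathcal L(f_{N,\lambda'})\ge m^{-6\varepsilon}\tau$ for all $\lambda'\in(0,1]$ with $|\lambda'-\lambda|\le1/m$.*

The first lemma is a standard uniform deviation bound. It holds for every $\rho$ with marginal $\mu$.

**Lemma 3.2.** *Let $F(x,y,t)$ be bounded by $C_0$ and $C_0$-Lipschitz in $t\in[-1,1]$, and let $1\le N\le m$. With high probability, for all $f\in\mathcal P_N$, the function $G=F(x,y,\pi f(x))$ satisfies*
$$|E_zG-EG|\lesssim\sigma_N\sqrt{EG^2\log m}+\sigma_N^2\log m .$$

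*Proof.* Cut $X$ into $m^2$ intervals of equal measure. Label $f$ by the values of $\lfloor m\pi f\rfloor$ at the cut points, and by the set of at most $N$ intervals on which $f$ is not monotone. Counting the faces of a hyperplane arrangement in $\mathbb R^{N+1}$ shows that there are at most $m^{CN}$ labels.

The total variation of $\pi f$ is at most $2N$. So truncations with the same label differ by at most a function $e\le2$, depending only on the label, with $Ee\lesssim1/m$. Apply Bernstein's inequality to $e$ and to one representative of each label, and take a union bound. ∎

**Lemma 3.3.** *Let $N,\lambda$ be as in Proposition 2.1, and let $\xi$ be small. With high probability, for all $\lambda'$ as in Proposition 3.1, $f_{N,\lambda'}\in\mathcal B$ and*
$$\max_J|f_{N,\lambda'}-g_\xi|\prec\sigma_N+\tau .$$

*Proof.* Since $s>\delta$ and $s\ge p\beta/2$, we have $n^{-s}\lesssim r_0$. By (3),
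$$\sigma_N+\tau\lesssim m^{-\varepsilon}r_0,\qquad N^{1+2\delta}/m\lesssim m^{-2\varepsilon}.\tag{12}$$
The polynomial $f_{N,\lambda'}$ is the unique zero of
$$\widehat G(f)(x)=\frac1{D(x)}\Big\{\frac1m\sum_iT(x,x_i)\frac{y_iV'(y_if(x_i))}{D(x_i)}+2\lambda'T[f/D](x)\Big\}.$$
All uses of Bernstein's inequality below are made uniform in $x$ and $x'$ by a net. This is possible because the Lipschitz constants involved are bounded by powers of $m$.

First take $f=g_\xi$. The mean of $\widehat G(g_\xi)$ differs from $G_\xi(g_\xi)=0$ by two terms. The term from $\tau\varphi$ has norm $\prec\tau$ by (6). The term from $\lambda'-\lambda$ has norm $\prec\sqrt N/m$, by the Cauchy–Schwarz inequality and $T(x,x)\prec N\varpi(x)^2$. The summands have variance $\prec N\varpi(x)^2$ and size $\prec N^{1+\delta}\varpi(x)$. By Bernstein's inequality and (12),
$$\|\widehat G(g_\xi)\|_*\prec\sigma_N+\tau .$$

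Next consider the derivative of $\widehat G$ at any $f\in\mathcal B$. Its random part sends $Dh$ to
$$\frac1m\sum_iT(x,x_i)\frac{V''(y_if(x_i))}{W(x_i)}(Dh)(x_i).$$
Put $a_i=V''(y_i(1-v(x_i)))/W(x_i)$, so that $a_i\lesssim1$. By Bernstein's inequality, (6) and (12),
$$\frac1m\sum_i|T(x,x_i)|\varpi(x_i)\prec\varpi(x).$$
So by (9), replacing the quotient by $a_i$ changes the derivative by $\prec m^{-\varepsilon/4}$ in norm, simultaneously for all $f\in\mathcal B$.

Since $Dh=T(Dh)$, the resulting operator has kernel $\frac1m\sum_ia_iT(x,x_i)T(x_i,x')$. The triangle inequality for angles gives
$$\Gamma(x,t)\Gamma(t,x')\lesssim N^{1+2\delta}\Gamma(x,x'),\qquad\int\Gamma(x,t)\Gamma(t,x')\,d\mu(t)\prec\Gamma(x,x').$$
By Bernstein's inequality and (12), the kernel differs from its mean by $\prec m^{-\varepsilon}\Gamma(x,x')$. The mean, together with the penalty term, acts as $Dh\mapsto T[(1+O(m^{-\varepsilon/2}))Dh]$.

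Hence on $\mathcal B$ the derivative of $\widehat G$ is within $\prec m^{-\varepsilon/4}$ of the identity. By (11), (12) and the contraction principle, $\widehat G$ has a zero in $\mathcal B$ at distance $\prec\sigma_N+\tau$ from $g_\xi$. ∎

The next lemma shows that for large degrees the noise alone produces sign errors. Put
$$\Delta(f)=E_z[V(yf)-V(y\pi f)]+\lambda'\int(f^2-(\pi f)^2)\,d\mu .$$
Both integrands are nonnegative.

**Lemma 3.4.** *Let $n\le N\le m^\zeta$, and let $\xi$ be admissible. With high probability the following holds for all $0<\lambda'\le1$. If $f=f_{N,\lambda'}$ satisfies*
$$\Delta(f)\le m^\varepsilon\sigma_N^2,\qquad\int_{J_0}(\pi f)^2d\mu\le m^{4\varepsilon}\sigma_N^2,\tag{13}$$
*then $\mu\{x\in J_0:f(x)<0\}\ge m^{-6\varepsilon}$.*

*Proof.* Let $k=\lfloor m^{-\varepsilon}N\rfloor$. Place $k$ disjoint copies $B_j$ of a smooth bump in $J_0$, with values in $[0,1]$ and width $\asymp1/k$.

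The variable $Z_j=E_z[yB_j]$ has variance $\asymp(mk)^{-1}$, fourth central moment $O((mk)^{-2})$, and mean $O(\tau/k)=o((mk)^{-1/2})$. By Hölder's inequality, $E(Z_j)_-\gtrsim(mk)^{-1/2}$. Changing one observation changes $\sum_j(Z_j)_-$ by at most $2/m$. So by the bounded differences inequality, with high probability the function $B=\sum_{Z_j<0}B_j$ satisfies
$$E_z[yB]\le-c\sigma_k .$$

By Jackson's theorem, $B$ is within negligible distance of $\mathcal P_N$. The minimum in (1) is at most $1$. So the first-order condition for $f$ gives, up to a negligible error,
$$E_z[y(1-yf)_+^{p-1}B]=\frac{2\lambda'}p\int fB\,d\mu .$$
Checking the cases $t\ge0$, $-1\le t<0$ and $t<-1$ shows that
$$y(1-yt)_+^{p-1}-y\le(\pi t)_-+V(yt)-V(y\pi t),$$
$$-\lambda't\le(\pi t)_-+\lambda'(t^2-(\pi t)^2).$$
Combining these facts and applying Lemma 3.2 to $1_{J_0}(\pi f)_-$, we get
$$\sigma_k\lesssim\int_{J_0}(\pi f)_-\,d\mu+\Delta(f)+\sigma_N^2\log m .$$
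For $\varepsilon<(1-\zeta)/3$, the last two terms are $o(\sigma_k)$. By the Cauchy–Schwarz inequality and (13), the set in question has measure $\gtrsim m^{-4\varepsilon}\sigma_k^2/\sigma_N^2\asymp m^{-5\varepsilon}$. ∎

**Proof of Proposition 3.1.** Write $f=f_{N,\lambda'}$.

In case (a), $f_\rho=\tau\cos(m^\varepsilon x)$ has $\gtrsim m^\varepsilon$ periods in $J'$. The sign of $f$ is constant on all but at most $N$ of them. Hence $\mathcal L(f)\gtrsim\tau$.

In the other cases it suffices to show that $f<0$ on a subset of $J$ of measure at least $m^{-6\varepsilon}$.

In case (b), Proposition 2.1(b) gives $g_\xi\le-m^{\varepsilon/2}\sigma_n$ on a subset of $J$ of measure at least $m^{-\varepsilon}$. By Lemma 3.3, $f<0$ there.

In case (c), the same argument applies if $\max_{J_0}|g_\xi|\ge m^\varepsilon\sigma_N$. Otherwise Lemma 3.3 gives $|f|\le2m^\varepsilon\sigma_N$ on $J_0$, and (9) gives $\Delta(f)=0$. Then Lemma 3.4 applies.

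In case (d), let $t(x)$ minimize $Q_\omega$, where $\omega=\operatorname{Prob}(y=-1|x)$. On the support of $\varphi$, $t$ is a smooth function of $\tau\varphi$ and $|t|\lesssim\tau$. Together with Lemma 2.3, this gives $\|t\|_{C^{j_0}}\prec n^{j_0}$. So $t$ is within $1/m$ of $\mathcal P_N$.

Let $\Psi_z$ be the functional in (1) with parameter $\lambda'$. Minimality of $f$ gives
$$\Psi_z(\pi f)+\Delta(f)=\Psi_z(f)\le\Psi_z(t)+C/m .$$
By (2), Lemma 3.2 and $|\lambda'-\lambda|\le1/m$,
$$\Psi_z(\pi f)-\Psi_z(t)\ge c\|\pi f-t\|_2^2-C\sigma_N^2\log m .$$
Thus $\Delta(f)+\|\pi f-t\|_2^2\lesssim\sigma_N^2\log m$. Since $|t|\lesssim\tau\le\sigma_N$ on $J_0$, (13) holds, and Lemma 3.4 applies. ∎

## IV. ESTIMATE OF LEARNING RATES

We begin with the facts needed for the upper bounds. The derivative $V'$ is Hölder continuous of order $p-1$, and is smooth away from $1$. Hence, for all real $t$,
$$E[V(yt)-V(yf^*)|x]\lesssim\begin{cases}|t-f^*|^p&\text{always},\\(t-f^*)^2&\text{if }|f^*|\le3/4.\end{cases}\tag{14}$$
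The formula for $F$ in Lemma 2.2 shows that $f_\rho$ and $f^*$ have the same sign, and that $|f_\rho|\lesssim|f^*|$. So at a point where $f$ has the wrong sign,
$$|f_\rho|\lesssim|f^*|\le|\pi f-f^*| .\tag{15}$$
We also use Nikolskii's inequality, which follows from $K_k(x,x)\lesssim k^{2\delta+1}$:
$$\|h\|_r\lesssim k^{(2\delta+1)(1/p-1/r)}\|h\|_p\qquad(h\in\mathcal P_k,\ r\ge p).\tag{16}$$

For a fixed function $0\le\psi\le1$ put
$$\Psi_z(\psi;f)=E_z[\psi(V(yf)-V(yf^*))]+\lambda\int\psi f^2d\mu .$$
By (2), Lemma 3.2 and $V(y\pi f)\le V(yf)$, with high probability all $f\in\mathcal P_N$ satisfy
$$c\int\psi(\pi f-f^*)^2d\mu\le E[\psi(V(y\pi f)-V(yf^*))]\le2\Psi_z(\psi;f)+C\sigma_N^2\log m .\tag{17}$$
On the exceptional event, (17) fails by at most a constant. We may therefore take expectations in it.

**Proof of Theorem 1.1.** (i) Take $h_N\in\mathcal P_N$ with $\|h_N-f^*\|_p\le MN^{-\beta}$. By (16), $\lambda\|h_N\|_2^2\lesssim1/m$. By (14),
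$$E\Psi_z(1;f_{N,\lambda})\le E\Psi_z(1;h_N)\lesssim N^{-p\beta}+1/m .\tag{18}$$
By (17), both $\|\pi f_{N,\lambda}-f^*\|_2^2$ and $\mathcal E(\pi f_{N,\lambda})-\mathcal E(f^*)$ have expectation $O(m^{-2\theta(s_1)}\log m)$. Now apply (15).

(ii) Take $s=s_1$ in Section II. Denote the given regularization parameter by $\lambda'$, and choose $\lambda\in\Lambda$ within $1/m$ of it. If $N<m^{\varepsilon/2}$ or $N>n$, take $\xi=0$ and use Proposition 3.1(a), (c) or (d).

Otherwise, take $q\in U$ with $\|q\|_2=1$ from Proposition 2.1(a), and put
$$\xi=m^{-\varepsilon}u^{p/2}A^{-1}\chi q .$$
By (4), $\xi$ is admissible. It is small because $u^{p/2}=n^{-s}\lesssim r_0$. Comparing with $\xi'=0$ and using (3), we get
$$\max_{J_0}|g_\xi|\succ m^{-\varepsilon}n^{-s}\asymp m^{3\varepsilon}\sigma_n .$$
So Proposition 3.1(b) applies.

In every case, with high probability $\mathcal L(f_{N,\lambda'})\ge m^{-6\varepsilon}\tau=m^{-\theta(s_1)-O(\varepsilon)}$. Choose $\varepsilon$ small in terms of $\nu$ and use Lemma 2.2. ∎

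**Proof of Theorem 1.2.** (i) Here $n$ has the value given in the theorem. On either class there are $h_k\in\mathcal P_k$ such that, uniformly in $\rho$,
$$\|f^*-h_k\|_p\lesssim k^{-\beta},\qquad\|f^*-h_k\|_2\lesssim k^{-s_2},\qquad\|f^*-h_k\|_\infty\to0 .$$
On $\mathcal A_\infty$ this is immediate. On $\mathcal A_p$ it follows by applying (16) to the differences $h_{2k}-h_k$ and summing. The condition on $\beta$ says exactly that $\beta-(2\delta+1)(1/p-1/2)\ge(p\beta+1)/2$.

Fix $k_0$ such that $h=h_{k_0}$ is uniformly within $1/8$ of $f^*$. With $j=\lceil C\log m\rceil$, put
$$\psi=\sum_{i\le j/8}\binom ji(h^2/2)^i(1-h^2/2)^{j-i}.$$
This is a polynomial of degree at most $k=2jk_0=O(\log m)$, with values in $[0,1]$. By Hoeffding's inequality, $\psi\ge1/2$ where $|f^*|\le1/4$, and $\psi\le1/m$ where $|f^*|\ge3/4$. By (14),
$$E\Psi_z(\psi;h_n)\lesssim n^{-2s_2}+1/m .$$

Let $\Theta_N=\Psi_z(1;f_{N,\lambda})$, which is nonincreasing in $N$. For $N\ge n$, the polynomial $(1-\psi)f_{N,\lambda}+\psi h_n$ belongs to $\mathcal P_{N+k}$. Both the loss and the penalty are pointwise convex, so
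$$\Theta_{N+k}\le\Theta_N-\Psi_z(\psi;f_{N,\lambda})+\Psi_z(\psi;h_n).$$
Averaging over $n\le N<2n$ and telescoping gives
$$\frac1n\sum_N\Psi_z(\psi;f_{N,\lambda})\le\Psi_z(\psi;h_n)+\frac kn(\Theta_n-\Theta_{3n}).$$
By (17) and (18), $E(\Theta_n-\Theta_{3n})\lesssim n^{-p\beta}+\sigma_n^2\log m$. For the random degree, (17) therefore gives
$$E\int\psi(\pi f_{N,\lambda}-f^*)^2d\mu\lesssim n^{-2s_2}+(n^{-p\beta-1}+\sigma_n^2)\log m\lesssim m^{-2\theta(s_2)}\log m .$$

Now split the sign errors according to whether $|f^*|\le1/4$. By (15),
$$\mathcal L(f)\lesssim\Big(\int\psi(\pi f-f^*)^2d\mu\Big)^{1/2}+\|\pi f-f^*\|_2^2 .$$
For $f=f_{N,\lambda}$, the last term has expectation $O(n^{-p\beta}+\sigma_n^2\log m)$. Since $p\beta\ge s_2$, the asserted bound follows.

For hold-out, compute $f_{N,\lambda}$ for all $N\le m$ on one half of the sample, and select the one with the fewest errors on the other half. By Hoeffding's inequality, this costs at most $C\sqrt{\log m/m}$ in expectation over the best degree. The best degree is at least as good as the random one.

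(ii) Take $s=s_2=(p\beta+1)/2$ in Section II. Then $s>(p-1)\beta>\delta$. By (4), $A\lesssim r_0$ for all $N\le m^\varepsilon n$ when $\varepsilon$ is small. So every admissible $\xi$ is small for all these $N$ and all $\lambda\in\Lambda$.

Let $q$ be a standard Gaussian vector in $(\mathcal P_{2n},\|\cdot\|_2)$, and put
$$\xi=m^{-\varepsilon}n^{-1/2}\chi q .$$
At each point, $(\chi q)^{(j)}$ has variance $O(n^{2j+1})$. Gaussian tails and a net show that $\xi$ is admissible with probability tending to one.

Fix $m^{\varepsilon/2}\le N\le n$ and $\lambda\in\Lambda$. Call $q$ *bad* if $\xi$ is admissible and $\max_{J_0}|g_\xi|<m^\varepsilon\sigma_n$. Take $U$ from Proposition 2.1(a), of dimension $l=\lceil2/\varepsilon\rceil$. If $q,q'$ are bad and $q-q'\in U$, then by (4),
$$m^{-\varepsilon}n^{-1/2}u^{p/2}\|q-q'\|_2\prec m^\varepsilon\sigma_n .$$
Since $n^{-1/2}u^{p/2}=n^{-s}\asymp m^{4\varepsilon}\sigma_n$, this means $\|q-q'\|_2\prec m^{-2\varepsilon}$. Conditioning on the component of $q$ orthogonal to $U$, we find that $q$ is bad with probability $\prec m^{-2\varepsilon l}\le m^{-4}$.

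There are at most $m^2$ pairs $(N,\lambda)$. So some admissible $\xi$ is bad for none of them. For this $\xi$, every pair with $N\le m^\zeta$ and $\lambda\in\Lambda$ falls under one of the cases of Proposition 3.1. A union bound shows that, with high probability,
$$\mathcal L(f_{N,\lambda'})\ge m^{-6\varepsilon}\tau=m^{-\theta(s_2)-O(\varepsilon)}$$
simultaneously for all $N\le m^\zeta$ and $0<\lambda'\le1$. Lemma 2.2 completes the proof. ∎

**Remark 4.1.** We recall why the minimax exponent on $\mathcal A_\infty$ is $\theta(\beta)$. The lower bound is Assouad's lemma, applied to $k\asymp m^{1/(2\beta+1)}$ disjoint bumps of height $ck^{-\beta}$ inside $(-1,1)$, as in [8], [9].

For the upper bound, Bernstein's inverse theorem [16] shows that $f^*\circ\cos$ is Hölder of every order $\beta'<\beta$. Use the orthogonal series estimator of $f_\rho$ in the space of piecewise polynomials in $\arccos x$, of degree $\lceil\beta\rceil$, on $k$ equal cells. Its integrated variance is $O(k/m)$. On cells where $|f^*|\le3/4$ throughout, $f_\rho$ is a smooth function of $f^*$, so the bias is $O(k^{-\beta'})$. On the other cells the bias is at most $|f_\rho|/2$ for large $k$. Hence $E\mathcal L\lesssim k^{-\beta'}+\sqrt{k/m}$.

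**Remark 4.2.** Our lower bounds identify exponents only, and the distributions depend on $m$. We have not determined the exponents when $\beta$ is below the thresholds involving $\delta$, nor the data-driven exponent on $\mathcal A_p$ for small $\beta$.
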